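# A polynomial bound in fixed dimension on the changes of active manifold along semialgebraic steepest descent curves

Claude

*Autonomous unpublished manuscript*

**Key words:** Active manifold, Riemannian gradient, subgradient curve, semialgebraic function, non-oscillation, proximal correction.

**AMS Subject Classification:** *Primary:* 49J52, 34C08, 14P10; *Secondary:* 90C26, 34A60.

## Abstract

Near a nondegenerate critical point of a partly smooth function, steepest descent from a point of the active manifold is Riemannian steepest descent on that manifold. We prove a global and quantitative counterpart for semialgebraic functions. Let $f$ be lower semicontinuous on Euclidean $\mathbb R^n$, with a graph described by polynomials whose degrees sum to at most $D\ge2$. Every subgradient curve along which $f$ is locally absolutely continuous consists of at most $D^{C(n)}$ Riemannian gradient arcs. It meets any set of the same complexity in at most $D^{C(n)}$ time intervals. The exponent depends only on the dimension, and no convexity, nondegeneracy or boundedness is assumed. For polynomial $f$ this gives a Bézout-type bound for gradient trajectories, independent of the coefficients and of the time span. The results concern continuous time.

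## 1 Introduction

Predictor-corrector methods treat a nonsmooth problem as a smooth problem on an *active manifold*. Daniilidis, Hare and Malick [DHM06] justified this geometrically for the partly smooth functions of [Lew03]. Near a point with $0\in\operatorname{ri}\partial f(\bar x)$, the shortest subgradient at a point of the active manifold is the Riemannian gradient. Under prox-regularity, a proximal step also brings nearby points back to the manifold. Lewis and Tian [LT22] showed that subgradient curves are likewise eventually confined to identifiable manifolds.

These results describe the last stage of descent towards a nondegenerate point. An active-set description of the whole descent requires more. Is a steepest descent curve made of Riemannian gradient arcs, and how many are there?

For smooth functions, finiteness is the subject of the non-oscillation conjecture of Moussu and Kurdyka. This strengthens Thom's gradient conjecture, which was proved in [KMP00]; see [DJK26] for the version at infinity. Low-dimensional cases appear in [San98], [FS01], [GS13]. Two recent preprints give proofs of non-oscillation, for analytic potentials [NO26a] and for definable potentials [NO26b]. The second also reports a manuscript on Clarke subgradient curves of locally Lipschitz functions. Non-oscillation says that a given trajectory eventually stops crossing a given set, and we do not claim this qualitative statement as new.

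Much less is known about the number of crossings. The *length* of a polynomial gradient trajectory in a ball is bounded in terms of the degree [DK06]. Planar crossings can be counted by Khovanskii's method [Kho91]. For general polynomial vector fields, the bound of [NY99] depends on the size of the coefficients and of the trajectory. We know of no earlier bound in arbitrary dimension that is polynomial in the degrees and independent of the coefficients, even for a polynomial potential.

Theorem 5 provides such a bound, for Euclidean subgradient curves of any lower semicontinuous semialgebraic function. (Absolute continuity of $f$ along the curve is part of our definition of these curves.) Thus, in fixed dimension, the active set of a max of polynomials changes polynomially often along steepest descent. The same holds for the multiplicity of the largest eigenvalue of a polynomial matrix. The proof does not use the non-oscillation results above.

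In Section 2 we reduce the theorem to a bound on the variation of functions that are singular along a $k$-dimensional set. This bound is proved by induction on $k$. Section 3 gives a length estimate for a gradient motion in a moving fibre. It builds on the talweg method of [Kur98], [DK06] and on the control functions of [KMP00]. Section 4 applies the estimate near a manifold, using two ways of returning to it. The projection is adequate for following the normal direction. For following the normal vector at a prescribed scale it leaves an uncontrolled drift. We remove the drift by a correction that solves the implicit Riemannian gradient equation of [DHM06, Proposition 13]. Section 5 completes the induction.

### 1.1 Notation and preliminaries

**(a) Notions from semialgebraic geometry.** A set has *complexity at most $D$* if it is a Boolean combination of sign conditions on real polynomials whose degrees sum to at most $D$. The complexity of a function is that of its graph over its domain.

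Fix $n$ and $D\ge2$. We write $a\lesssim b$ if $a\le D^Cb$ with $C$ depending only on $n$. *Few* means $\lesssim1$ in number. A set or map is *controlled* if its complexity is $\lesssim1$ and its ambient dimension is bounded in terms of $n$. A *small constant* is a number $\varepsilon>0$ with $1/\varepsilon\lesssim1$, chosen small in terms of the constants that precede it. This bookkeeping is in the spirit of [BNZ22]. We use three standard facts [BPR06, Chapters 5, 11, 14].

* Controlled sets are stable under Boolean combinations of few sets, and under first-order definitions of length bounded in terms of $n$. Real parameters in a definition do not affect the complexity bound.
* Few controlled sets and functions admit a common cylindrical decomposition into few controlled analytic cells, on which the functions are analytic. Controlled surjections have controlled sections.
* A controlled function of one variable has few intervals of monotonicity. Hence a controlled curve with values of norm $\lesssim1$ has length $\lesssim1$.

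The maximum of few controlled functions is controlled. Their sum need not be, and we never assume that it is.

A property holds at *generic* points of a controlled manifold if it holds off a closed, nowhere dense, controlled subset. A relation between differentials holds *piecewise* on a set if it holds on the tangent vectors of every member of some finite semialgebraic partition into manifolds. Piecewise relations survive pullback by semialgebraic maps. On a manifold they hold generically, provided the data are controlled.

Piecewise relations also hold almost everywhere along an absolutely continuous curve on which the functions involved are absolutely continuous. Indeed, almost every time is a density point of the set of times spent in the current member of the partition.

**(b) Notions from variational analysis.** Throughout, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and has complexity at most $D$. Its Clarke subdifferential, which contains the limiting one, is denoted by $\partial f$. A *subgradient curve* is a map $x:I\to\operatorname{dom}f$ on an interval such that $x$ and $f\circ x$ are locally absolutely continuous and
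$$x'(t)\in-\partial f(x(t))\quad\text{for almost every }t.$$
The condition on $f\circ x$ is automatic for locally Lipschitz $f$. It also holds for the subgradient flow of a convex function started in its domain [Bré73]. We write $\mathrm T_{\mathcal M}(x)$ for the tangent space of a manifold and $\nabla_{\mathcal M}f$ for the Riemannian gradient.

## 2 Steepest descent and the Riemannian gradient

### 2.1 Examples

**Example 1 (Finite max functions).** Let $f=\max_{i\le m}f_i$, where the $f_i$ are polynomials of degree at most $d$. Take $D=2md$. Then $f$ has complexity at most $D$, and the active set $\{i:f_i(x)=f(x)\}$ is constant on each member of a partition of $\mathbb R^n$ into few controlled sets. ∎

**Example 2 (Largest eigenvalue).** Let $\mathcal F(x)$ be a symmetric $m\times m$ matrix of polynomials of degree at most $d$. Both $\lambda_{\max}(\mathcal F(x))$ and its multiplicity are determined by the signs of $\det(\lambda I-\mathcal F(x))$ and of its derivatives in $\lambda$. These are polynomials in $n+1$ variables. So for fixed $n$ the function and the multiplicity sets have complexity polynomial in $md$. ∎

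**Example 3 (Many crossings).** Let $T_d$ be the Chebyshev polynomial of degree $d$. Let $f(x)=x_1$ on the curve $\{x_{i+1}=T_d(x_i),\ i<n\}$, and $f=+\infty$ elsewhere. A subgradient curve runs from $x_1=1$ to $x_1=-1$ and crosses $\{x_n=0\}$ exactly $d^{n-1}$ times. Hence the exponent in Theorem 5(i) is at least $n-1$. ∎

### 2.2 The main result

**Proposition 4 (Projection formula).** *There is a partition of $\operatorname{dom}f$ into few controlled analytic manifolds $\mathcal M$, on each of which $f$ is analytic, such that every subgradient curve satisfies $x'(t)=-\nabla_{\mathcal M}f(x(t))$ for almost every $t$ with $x(t)\in\mathcal M$.*

*Proof.* By [BDLS07], some finite semialgebraic partition of $\operatorname{dom}f$ into manifolds has the following property: every element of $\partial f(x)$ projects on $\mathrm T_{\mathcal M}(x)$ to $\nabla_{\mathcal M}f(x)$. This property passes to submanifolds. So on any controlled cell where $f$ is analytic, it fails only on a subset of smaller dimension, and that subset is controlled. Decompose again. After at most $n+1$ rounds we have a controlled partition with the property. Finally, $x'(t)$ is tangent to the current manifold for almost every $t$. ∎

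**Theorem 5 (Polynomially many arcs).** *For every $n$ there is $C(n)$ with the following property. Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and of complexity at most $D$, where $D\ge2$. Let $x:I\to\mathbb R^n$ be a subgradient curve of $f$.*

(i) *For every set $\mathcal S\subset\mathbb R^n$ of complexity at most $D$, the set $\{t:x(t)\in\mathcal S\}$ is a union of at most $D^{C(n)}$ intervals, some possibly single points.*

(ii) *The interval $I$ splits into at most $D^{C(n)}$ intervals. In the interior of each, $x$ is an analytic solution of $x'=-\nabla_{\mathcal M}f(x)$ on one manifold $\mathcal M$ of Proposition 4.*

Let $W$ be a nonempty closed controlled set. A controlled function $b$ on $\mathbb R^n\setminus W$ is *$W$-admissible* if $|b|\lesssim1$ and $b$ is locally Lipschitz, with local constant $\lesssim1/\operatorname{dist}(\cdot,W)$.

**Theorem 6 (Variation of admissible functions).** *Let $W$ be a nonempty closed controlled set of dimension $k<n$, and let $x:[0,T]\to\mathbb R^n$ be a subgradient curve. Then $U=\{t:x(t)\notin W\}$ has few components, and $\int_U|(b\circ x)'|\,dt\lesssim1$ for every $W$-admissible $b$.*

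Theorem 6 is proved in Section 5.

*Proof of Theorem 5.* By exhaustion we may assume that $I$ is compact. Take a cylindrical decomposition compatible with $\mathcal S$ and with the partition of Proposition 4. A cell of dimension less than $n$ is a difference of two closed controlled sets of dimension less than $n$. The times spent in an open cell form a union of components of the set of times spent off its boundary. In both cases Theorem 6 shows that the cell is visited during few intervals. Assertion (i) follows, and (ii) follows from Proposition 4. ∎

From now on we fix a subgradient curve on $[0,T]$. Put $G(x)=-\nabla_{\mathcal M}f(x)$ for $x\in\mathcal M$, and write $\dot h=dh(G)$ for a $C^1$ map $h$. Then $(h\circ x)'=\dot h(x)$ almost everywhere, and
$$df=-\langle G,dx\rangle\quad\text{piecewise on }\operatorname{dom}f.\tag{1}$$

## 3 Descent in a moving fibre

### 3.1 Gauges

**Definition 7 (Gauge).** A *gauge* on a controlled manifold $P$ is a field of seminorms
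$$\omega(\zeta)=\max_j|d\beta_j(\zeta)|,\qquad\zeta\in\mathrm T_P(p),$$
defined at generic $p$, where the $\beta_j$ are few controlled functions with $|\beta_j|\lesssim1$.

Gauges measure the errors that we can afford, since their integrals along a path are bounded by variations of bounded functions. The maximum of few gauges is a gauge, and so is a gauge multiplied by a constant $\lesssim1$.

**Lemma 8 (Uniformity over fibres).** *Let $\pi:\mathcal X\to P$ and $z:\mathcal X\to\mathbb R^m$ be controlled, with $|z|\lesssim1$. Let $\alpha(x)$ be a controlled family of linear forms on $\mathrm T_P(\pi(x))$ such that $|\alpha(d\pi)|\lesssim|dz|$ piecewise. Then there is a gauge $\omega$ with $|\alpha(x)(\zeta)|\le\omega(\zeta)$ for generic $p$, all $x\in\pi^{-1}(p)$ and all $\zeta$.*

*Proof.* Put $\mathcal A_p=\alpha(\pi^{-1}(p))$. Suppose that $\mathcal A_p$ is unbounded for all $p$ in some coordinate box. Choose points $\tau_R(p)\in\pi^{-1}(p)$ with $|\alpha(\tau_R(p))|\ge R$, semialgebraically in $(p,R)$. Then $|d(z\circ\tau_R)|\ge cR$ almost everywhere, with $c>0$ independent of $R$. But the coordinates of $z\circ\tau_R$ are bounded, and they have a bounded number of intervals of monotonicity on each coordinate line. So the integral of $|d(z\circ\tau_R)|$ over the box is bounded, a contradiction.

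Thus $\mathcal A_p$ is bounded for generic $p$. Let $l=l(p)$ be the dimension of its span. Choose controlled sections $\tau_1,\dots,\tau_l$ whose forms span a parallelotope of volume at least half the supremum of such volumes. By Cramer's rule, every element of $\mathcal A_p$ is a combination of the $\alpha(\tau_i)$ with coefficients in $[-2,2]$. Generically $|\alpha(\tau_i)(\zeta)|\lesssim|d(z\circ\tau_i)(\zeta)|$. Suitable multiples of the coordinates of the maps $z\circ\tau_i$ therefore define $\omega$. ∎

We will often use the following case, with $z=(F,y)$. If $|F|,|y|\lesssim1$ and all data are controlled, then
$$dF=\alpha(d\pi)+\langle g,dy\rangle\text{ piecewise, with }|g|\lesssim1\quad\Longrightarrow\quad\alpha\text{ is bounded by a gauge}.\tag{2}$$

### 3.2 A length estimate

**Definition 9 (Fibred system).** A *fibred system* consists of the following controlled data:

* a set $\mathcal X\subset\operatorname{dom}f$, a manifold $P$, and a positive function $\rho$ on $P$;
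* $C^1$ maps $p$ and $y$ defined near $\mathcal X$, with $p$ valued in $P$ and $|y|\lesssim1$;
* fields $A(x)\in\mathrm T_P(p(x))$ and $B(x)$ on $\mathcal X$, and a gauge $\omega_0$ on $P$.

With $\sigma=|\dot y|$, we require
$$df=-\langle A,dp\rangle-\rho^2\langle B,dy\rangle\quad\text{piecewise on }\mathcal X,\tag{3}$$
$$|A-\dot p|/\rho+|B-\dot y|\le\sigma/4+\omega_0(\dot p)\quad\text{over generic }p.\tag{4}$$
A gauge $\omega$ is *$\mu$-small* at $p$ if $\rho(p)\,\omega(\zeta)\le\mu|\zeta|$ for all $\zeta$.

**Lemma 10 (Critical levels).** *For a fibred system there are few controlled functions $c_1<c_2<\cdots$, their number depending on a cell of $P$, such that $\min_i|f-c_i(p)|\lesssim\rho^2|B|$ on $\mathcal X$.*

*Proof.* Fix $p$, and let $\varphi(v)$ be the infimum of $|B|$ over the points of the fibre with $f=v$. Suppose $\varphi<a$ on an interval $J$. Select a controlled curve in the fibre, parameterized by $f\in J$, on which $|B|<a$. By (3), $1\le\rho^2a|dy/dv|$ along it. Hence $|J|\lesssim\rho^2a$.

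Choose the $c_i$ so that on each complementary interval $\varphi$ is either finite and monotone or identically $+\infty$. If $\varphi(v)$ is finite, apply the preceding bound on the side of $v$ where $\varphi\le\varphi(v)$. ∎

**Lemma 11 (Length estimate).** *There is an absolute constant $\mu_0>0$ with the following property. For a fibred system and a real number $\eta>0$, there are a gauge $\omega$, a generic open set $P^\circ\subset P$, a controlled function $S$ on $P^\circ\times\mathbb R$, and a function $\Psi$ on $P^\circ\times\mathbb R$ such that:*

(i) *$|S|,|\Psi|\lesssim1$, and both functions are nondecreasing in the second variable;*

(ii) *for every absolutely continuous path $q$ in $P^\circ$ from $q_1$ to $q_2$,*
$$|\Psi(q_1,s_1)-\Psi(q_2,s_2)|\lesssim|s_1-s_2|+\int\omega(q');$$

(iii) *if throughout $[t_1,t_2]$ we have $x(t)\in\mathcal X$, $p(t)\in P^\circ$, and $\omega$ is $\mu_0$-small at $p(t)$, then $E=\Psi(p,S(p,f))$ satisfies*
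$$\int_{t_1}^{t_2}\sigma\le E(t_1)-E(t_2)+\int_{t_1}^{t_2}\omega(\dot p)+\eta(t_2-t_1).\tag{5}$$

*No complexity bound or implied constant depends on $\eta$.*

*Proof.* In this proof $c$ and $C$ are positive absolute constants.

*Step 1: points on the same level.* Consider triples $(x,\tilde x,h)$ with $p(x)=p(\tilde x)$, $f(x)=f(\tilde x)$ and $h>0$. Subtract the two identities (3), divide by $\rho^2(|B|+|\tilde B|+h)$, and apply Lemma 8. Letting $h\to0$, we obtain a gauge $\omega\ge\omega_0$ with
$$|\langle A-\tilde A,\zeta\rangle|\le\rho^2(|B|+|\tilde B|)\,\omega(\zeta).\tag{6}$$

Let $\mathcal V$ be the image of $\mathcal X$ under $(p,f)$. For $(p,v)\in\mathcal V$, select in a controlled way a point of $\mathcal X$ over $(p,v)$ at which $|B|$ is within $\eta$ of its infimum. Denote the values at this point by $\hat A,\hat B,\hat y$. Put
$$e=\omega(\hat A)+\eta,\qquad\Phi=|\hat B|+e,\qquad a=\hat B/\Phi.$$
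Pulling back (3) gives, piecewise on $\mathcal V$,
$$\Theta:=\frac{dv+\langle\hat A,dp\rangle}{\rho^2\Phi}=-\langle a,d\hat y\rangle.\tag{7}$$

*Step 2: the form $\Theta$ along the curve.* Assume the hypotheses of (iii), put $v=f(x(t))$, and abbreviate $\omega(\dot p)$ to $\omega$. We have $|B|\le5\sigma/4+\omega$ and $|\hat B|\le|B|+\eta$. By (4), (6) and smallness, $|\dot p-\hat A|\le2\rho(\sigma+\omega+\eta)$. Using smallness once more,
$$\omega\le2e+3\mu_0\sigma,\qquad e\le2\omega+2\eta+2\mu_0\sigma.\tag{8}$$
Now (3), (4), (6) and (8) give, for small $\mu_0$,
$$\frac{v'+\langle\hat A,\dot p\rangle}{\rho^2}\le(2|B|+\eta)\omega+\sigma\omega-\tfrac34\sigma^2\le Ce^2-\tfrac12\sigma^2.$$
Moreover $e\le\Phi\le C(\sigma+e)$ and $\sigma^2/(\sigma+e)\ge\sigma-e$. Hence $\Theta(\dot p,v')\le Ce-c\sigma$. By the second inequality in (8), after decreasing $\mu_0$,
$$\Theta(\dot p,v')\le C(\omega+\eta)-c\sigma.\tag{9}$$
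From here on we enlarge the gauge freely, keeping $\Theta$ fixed.

*Step 3: an approximate primitive of $\Theta$.* Put $z=(\hat y,a)$, so that $|z|\lesssim1$. Decompose $P\times\mathbb R$ cylindrically, and let $P^\circ$ consist of open cells of the base. We may assume that $z$ is analytic and that (7) holds on every band and every graph contained in $\mathcal V$ over $P^\circ$. On a graph, $z$ is a function of $p$. So after enlarging the gauge, $|\Theta|\le\omega(dp)$ there.

On a band $\Theta(\partial_v)>0$, so $\partial_vz\ne0$. After a further subdivision, one signed coordinate $s$ of $z$ satisfies $\partial_vs=|\partial_vz|_\infty$ on the whole band. In the coordinates $(p,s)$ the band is $s_-(p)<s<s_+(p)$, and $|\partial_sz|\lesssim1$. Shrink $P^\circ$ so that $s_\pm$ are analytic. By (2), we may also assume that $|\partial_pz|$ and $|ds_\pm|$ are bounded by $\omega$.

For this band $J$ define
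$$\Psi_J(p,s)=-\int_{s_-(p)}^s\langle a,\partial_s\hat y\rangle\,ds.$$
Then $0<\partial_s\Psi_J\lesssim1$. On an interior segment, integration by parts gives
$$\partial_p\int\langle a,\partial_s\hat y\rangle\,ds=\big[\langle a,\partial_p\hat y\rangle\big]+\int\big(\langle\partial_pa,\partial_s\hat y\rangle-\langle\partial_sa,\partial_p\hat y\rangle\big)\,ds,$$
and the right side is $\lesssim\omega$ in absolute value. Use the lower limit $s_-(p)+h$ and let $h\to0$. It follows that $\Psi_J$ is locally Lipschitz, and that along absolutely continuous paths in the band
$$|d\Psi_J-\partial_s\Psi_J\,ds|\lesssim\omega(dp),\qquad|d\Psi_J-\Theta|\lesssim\omega(dp).\tag{10}$$
Extend $\Psi_J$ by $0$ for $s\le s_-(p)$ and by its limit $m_J(p)$ for $s\ge s_+(p)$. Then $|dm_J|\lesssim\omega$.

Over each cell, number all bands and graphs consecutively from the bottom. Take $K\lesssim1$ exceeding all values of $|s|$. Put $S=2KJ+s$ on the $J$-th piece if it is a band in $\mathcal V$, and $S=2KJ$ otherwise. Set
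$$\Psi(p,S)=C\sum_J\Psi_J(p,S-2KJ),$$
summing over the bands in $\mathcal V$. Properties (i) and (ii) follow.

*Step 4: integration.* The $J$-th term $E_J$ of this sum is continuous along the curve, because $s$ is monotone in $v$ and $s_\pm$ are continuous. On the open set $U_J$ of times spent in the band, $E_J$ is locally absolutely continuous, and (9) and (10) bound its derivative from above. Off $U_J$ it equals $0$ or $m_J(p(t))$, according to the side of the band on which the curve lies. Summing over the components of $U_J$, we get
$$E_J(t_2)-E_J(t_1)\le\int_{U_J}(C\eta-c\sigma)+K'\int_{t_1}^{t_2}\omega,\qquad K'\lesssim1.$$
At almost every time spent on a graph, (9) gives $c\sigma\le C(\omega+\eta)$. Add these estimates, enlarge the gauge, and rescale $\eta$. This proves (5). ∎

## 4 Two ways of returning to a manifold

### 4.1 Sheets and scales

A *sheet* is a controlled analytic manifold $Z$ of dimension $k<n$ which, after a permutation of coordinates, is a graph over an open subset of $\mathbb R^k$ with all partial derivatives bounded by $1$. Let $\Pi_u$ be the orthogonal projector onto $\mathrm T_Z(u)$. Gradients on $Z$ and on $Z\times(0,\infty)$ are Riemannian.

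An *exceptional set* is a nonempty closed controlled set $W\subset\operatorname{cl}Z$, of dimension less than $k$, that contains $\operatorname{cl}Z\setminus Z$. Put $\delta=\operatorname{dist}(\cdot,W)$. If $k=0$, then $Z$ is a point, and we set $W=\emptyset$ and $\delta=\infty$. A segment in $\mathbb R^k$ that starts below $u\in Z$ and is shorter than $\delta(u)/n$ lifts to $Z\setminus W$.

Estimates of the following type are familiar from Lipschitz stratification [Par94]. We need polynomial constants.

**Lemma 12 (Logarithmic derivatives).** *Let $a$ be a controlled function on an open subset of $\mathbb R^m$. There is a closed nowhere dense controlled set $Y$ such that $|\partial_ia|\lesssim|a|/R$ at the midpoint of every segment of length $2R$ that is parallel to the $i$-th axis and lies in the domain off $Y$. Consequently, for few controlled functions $a$ on $Z$, one can enlarge $W$ so that they are analytic on $Z\setminus W$ and satisfy $|\nabla a|\lesssim|a|/\delta$.*

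*Proof.* Choose $Y$ so that, off $Y$, the function $a$ is analytic and the signs of $a$, $\partial_ia$ and $\partial_i(\partial_ia/a)$ are locally constant. On a segment as in the statement, we may assume that $a$ is nonconstant and has no zero. Then $|a'/a|$ is monotone, so on one half of the segment it is at least its value at the midpoint.

On that half, $a$ satisfies an irreducible equation $Q(s,a)=0$ of degree $N\lesssim1$. The discriminant, the leading coefficient and the constant coefficient of $Q(s,\cdot)$ have few complex zeros. So the half-segment contains the centre $s_0$ of a complex disc of radius $R'\gtrsim R$ that avoids them. On this disc $a$ continues holomorphically without zeros, and it takes each value at most $N$ times.

By Bloch's theorem, the image of $\log a$ contains a disc of radius $R'|a'(s_0)/a(s_0)|/72$. That disc cannot contain $N+1$ points congruent modulo $2\pi i$. Hence $|a'(s_0)/a(s_0)|\lesssim1/R$. The last assertion follows by using the graph coordinates of $Z$. ∎

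A *configuration* consists of an exceptional set $W$, a list of few positive controlled functions on $Z$ called *scales*, and a small constant $\varepsilon$. We always take $W$ so large that on $Z\setminus W$ the scales are analytic, their differences have locally constant sign, and
$$|d\Pi|\lesssim\delta^{-1},\qquad|\nabla\log\rho|\lesssim\delta^{-1},\qquad|d\nabla\log\rho|\lesssim\delta^{-2}\tag{11}$$
for every scale $\rho$. We take $\varepsilon$ small in terms of these constants.

The *tube* is $\mathcal T=\{x:\operatorname{dist}(x,Z)<\varepsilon\delta(x)\}$. By (11), the nearest point $u(x)\in Z$ is unique and analytic, with $|du|\le2$, on the tube and even on the tube with $2\varepsilon$ in place of $\varepsilon$. Write
$$w=x-u,\qquad r=|w|,\qquad\ell_\rho=\log\frac r{\rho(u)}\in[-\infty,\infty).$$
The *regular region* is
$$\mathcal R=\{(u,r):u\in Z\setminus W,\ 0<r<2\varepsilon\delta(u),\ |\ell_\rho|>1\text{ for every scale }\rho\}.$$
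To *refine* a configuration is to enlarge $W$, add scales and decrease $\varepsilon$. This only shrinks $\mathcal T$ and $\mathcal R$, so estimates already proved keep their constants.

**Lemma 13 (Choice of scales).** *Let few controlled functions $a$ and a nowhere dense controlled set be given on $Z\times(0,\infty)$. After a refinement, $\mathcal R$ avoids the set and $|\nabla a|\lesssim|a|/r$ on $\mathcal R$. The implied constant depends only on $n$ and the complexity of $a$. Given also a gauge $\omega$ and a small constant $\mu$, a further refinement ensures $r\,\omega(\zeta)\le\mu|\zeta|$ on $\mathcal R$.*

*Proof.* Let $Y$ contain the given set and the sets furnished by Lemma 12. By cylindrical decomposition, after enlarging $W$, the set $Y$ lies in the union of $W\times(0,\infty)$ and few graphs $r=\rho(u)$. Declare these functions to be scales, extending them by $1$ where they are undefined.

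Consider coordinate segments centred at a point of $\mathcal R$. The segment of length $r$ in the $r$-direction misses $Y$. By (11), so do the segments of length $\delta/K$ in the other directions, for some $K\lesssim1$. Once $2\varepsilon\le1/K$, the first assertion follows from Lemma 12.

Apply this to the functions $\beta_j$ defining $\omega$. The longer segments give $|\nabla_u\beta_j|\lesssim1/\delta$, which is at most $\mu/(2r)$ after decreasing $\varepsilon$. For fixed $u$, the function $\beta_j(u,\cdot)$ has variation $\lesssim1$. So the set where $r|\partial_r\beta_j|>\mu/2$ consists of few intervals of total logarithmic length $\lesssim1$. We exclude it from $\mathcal R$ by adding, as scales, few constant multiples of the endpoints of these intervals. ∎

### 4.2 The projection

Differentiating $\Pi_uw=0$ gives $\Pi_u\,dw=-d\Pi(du)w$. The form $\langle d\Pi(\zeta_1)w,\zeta_2\rangle$ is a second fundamental form, hence symmetric. So for any two increments in the tube,
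$$\langle dx_1,dx_2\rangle=\langle du_1-2\,d\Pi(du_1)w,\,du_2\rangle+\langle dw_1,dw_2\rangle.\tag{12}$$
By (1) and (12), we obtain a fibred system on $(\operatorname{dom}f\cap\mathcal T)\setminus Z$ over $Z\times(0,\infty)$ by setting
$$p=(u,r),\quad y=w/r,\quad\rho=r,\quad A=(\dot u-2\,d\Pi(\dot u)w,\ \dot r),\quad B=\dot y.$$
We call it the *polar system*. It satisfies $|A-\dot p|\le r\,\omega_0(\dot p)$, where $\omega_0$ is built from the entries of $\Pi$.

The induction hypothesis will control $u$ but not $r$. We therefore have to absorb the gauge term of (5) directly. This is possible because, in $\mathcal R$, the point $(u,r)$ nearly follows one of few gradient fields, and these fields are used in a fixed order.

**Proposition 14 (Motion in the regular region).** *Let $\omega'$ be a gauge on $Z\times(0,\infty)$. Let $c_i$ and $E$ be given by Lemmas 10 and 11 for the polar system, and put $V_i=-\nabla c_i$. After a refinement, $\mathcal R\subset P^\circ$, and there are a gauge $\omega$ dominating $\omega'$ and the gauge of Lemma 11, and an index $i(x)$, with the following properties. Suppose that $x(t)\in\mathcal T$ and $p(t)\in\mathcal R$ throughout $[t_1,t_2]$.*

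(i) *The index is nonincreasing. If it drops, then for some $j$ we have $f\ge(c_j+c_{j+1})/2$ at $t_1$ and $f\le(c_j+c_{j+1})/2$ at $t_2$.*

(ii) *If the index equals $i$ on $(t_1,t_2)$, then*
$$\int_{t_1}^{t_2}\Big(\sigma+\omega(\dot p)+\frac{|\dot p-V_i|}r\Big)\lesssim\big[2\beta(p)-E\big]_{t_1}^{t_2}+\eta(t_2-t_1),\tag{13}$$
*where $\beta$ is, up to sign, one of the functions defining $\omega$.*

*In particular, $\int_{t_1}^{t_2}(\sigma+\omega(\dot p))\lesssim1$ if $\eta T\le1$.*

*Proof.* By Lemma 13 we may assume that every generic statement below holds on $\mathcal R$. We may also assume that every controlled alternative is constant on each component of $\mathcal R$.

*Step 1: comparison with the fields $V_i$.* We claim that over $\mathcal R$, for every $i$,
$$|A-V_i|\le K\big(r\sigma+|f-c_i|/r\big),\qquad K\lesssim1.\tag{14}$$
For any real $K$, select a point violating (14) over each $p$ where one exists. The complexity bound for this section $\tau$ does not depend on $K$. By (3),
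$$A\circ\tau-V_i=-\nabla(f\circ\tau-c_i)-r^2\,d(y\circ\tau)^*B.$$
After a refinement, Lemma 13 bounds the right side by $K'(r\sigma+|f-c_i|/r)$, with $K'\lesssim1$ independent of $K$. Taking $K=K'$ proves the claim.

*Step 2: wide gaps are crossed only downwards.* Put $\Delta_j=c_{j+1}-c_j$ and $h=(f-c_j)/\Delta_j$. Consider the points where $1/3\le h\le2/3$. There $\Delta_j\lesssim r^2\sigma$ by Lemma 10, and piecewise
$$\Delta_j\,dh=-\langle A-(1-h)V_j-hV_{j+1},\,dp\rangle-r^2\langle\dot y,dy\rangle.$$
Divide by $r^2\sigma$ and apply Lemma 8 with $z=(h,y)$. We obtain a gauge $\omega_1\ge\omega_0$, common to all $j$, such that along the curve
$$\Delta_j\,h'\le r^2\sigma\,(\omega_1(\dot p)-\sigma).$$

Make $\omega_1$ $\mu$-small on $\mathcal R$, for a small constant $\mu$. Then (14) gives $\omega_1(\dot p)\le2\omega_1(V_j)+\sigma/2$ at these points. Call the $j$-th gap *wide* if $\Delta_j\ge K_1r^2\omega_1(V_j)$. Here $K_1\lesssim1$ is chosen so that this inequality forces $\omega_1(V_j)\le\sigma/4$. In the middle third of a wide gap we then have $h'\le0$ almost everywhere.

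The wide gaps divide the levels $c_j$ into clusters. Take the level nearest to $f(x)$, breaking ties downwards, and let $i(x)$ be the lowest index in its cluster. Assertion (i) follows.

*Step 3: inside a cluster.* If the $j$-th gap is not wide, Lemma 13 gives
$$|V_{j+1}-V_j|\lesssim\Delta_j/r\lesssim r\,\omega_1(V_j).$$
Thus $\omega_1(V_{j+1})\le(1+K_2\mu)\omega_1(V_j)$, with $K_2\lesssim1$ independent of $\mu$. There are few levels. So for small $\mu$, in the cluster with lowest index $i$, we have $\omega_1(V_j)\le2\omega_1(V_i)$ and hence $c_j-c_i\lesssim r^2\omega_1(V_i)$.

At a point of index $i$, Lemma 10 and (14) now give
$$|\dot p-V_i|\lesssim r\big(\sigma+\omega_1(V_i)+\omega_1(\dot p)\big).$$
Since $\omega_1(V_i)\le\omega_1(\dot p)+\mu|\dot p-V_i|/r$, for small $\mu$ we obtain
$$|\dot p-V_i|\le K_3\,r\,(\sigma+\omega_1(\dot p)),\qquad K_3\lesssim1.\tag{15}$$

*Step 4: absorption.* Let $\omega$ be the maximum of $\omega'$, $\omega_1$ and the gauge of Lemma 11. Refine so that it is $\min(\mu_0,1/(8K_3))$-small on $\mathcal R$. On a component of $\mathcal R$ we have $\omega(V_i)=d\beta(V_i)$ for one fixed signed defining function $\beta$. By (15),
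$$\omega(\dot p)\le d\beta(\dot p)+2\omega(\dot p-V_i)\le d\beta(\dot p)+\tfrac14(\sigma+\omega(\dot p)).$$
Together with (5), this yields
$$\tfrac12\int_{t_1}^{t_2}(\sigma+\omega(\dot p))\le\big[2\beta(p)-E\big]_{t_1}^{t_2}+\eta(t_2-t_1).$$
With (15) this proves (13). The last assertion follows because the index takes few values. ∎

### 4.3 A proximal correction

Fix a scale $\rho$. The equation for $w/\rho(u)$ contains the drift $(\log\rho(u))'\,w/\rho(u)$. A gauge need not bound it, because $\log\rho$ may be unbounded. We remove the drift by moving the base point.

Put $\xi=(u,w)\in\mathbb R^{2n}$, and identify $Z$ with $Z\times\{0\}$. Define $p=p_\rho(u,r)\in Z$, with $|p-u|\le r$, by
$$\Pi_p(\xi-p)=-\tfrac12|\xi-p|^2\,\nabla\log\rho(p).\tag{16}$$
This is the equation of a proximal step from $\xi$ for the function $-\log\rho$ on $Z$, with prox-parameter $|\xi-p|^2/2$; compare [DHM06, Proposition 13]. When $Z$ is flat, the resulting coordinates are those of Epstein's envelopes of horospheres [Eps84].

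Equation (16) depends on $x$ only through $u$ and $r^2$. By (11), its derivative in $p$ differs from minus the identity by $\lesssim r/\delta$. The contraction principle and the implicit function theorem therefore give a unique solution on the doubled tube. It is analytic in $x$, with $|p-u|\lesssim r^2/\delta$ and $|dp|\lesssim|dx|$. Put
$$y=(\xi-p)/\rho(p).$$
For small $\varepsilon$ we have
$$0.99\,e^{\ell_\rho}\le|y|\le1.01\,e^{\ell_\rho}.\tag{17}$$

**Proposition 15 (The corrected system).** *Let $P=\{p\in Z\setminus W:\rho(p)<\varepsilon_1\delta(p)\}$, for a small constant $\varepsilon_1$. Then $p$, $y$ and $\rho$ define a fibred system on*
$$\mathcal X=\{x\in\operatorname{dom}f\cap\mathcal T:\ \ell_\rho\le5,\ p(x)\in P\}.$$

*Proof.* By (11) we may assume $|\nabla\rho|\le1$ on $P$. Equation (16) says that $\nu=y+\frac12|y|^2\nabla\rho$ is normal to $Z$ at $p$. We have $d\xi=(dp+y\,d\rho)+\rho\,dy$ and $\langle dp,y\rangle=-\frac12|y|^2d\rho$. Hence, for any two increments,
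$$\langle dp_1+y\,d\rho_1,\ dp_2+y\,d\rho_2\rangle=\langle dp_1,dp_2\rangle$$
and
$$\langle dp_1+y\,d\rho_1,\ dy_2\rangle=\langle dp_1,\ d\nu_2-\tfrac12|y|^2\,d\nabla\rho(dp_2)\rangle=-\langle dp_1,H\,dp_2\rangle.$$
Here $H\zeta=d\Pi_p(\zeta)\nu+\frac12|y|^2\,\Pi_p\,d\nabla\rho(\zeta)$ is a symmetric operator on $\mathrm T_Z(p)$. Consequently
$$\langle d\xi_1,d\xi_2\rangle=\langle dp_1-2\rho H\,dp_1,\ dp_2\rangle+\rho^2\langle dy_1,dy_2\rangle.$$

Put $q=d\Pi_u(\dot u)w$, viewed in $\mathbb R^n\times\{0\}$. By (1) and (12), $df=-\langle\dot\xi,d\xi\rangle+2\langle q,d\xi\rangle$ piecewise. Thus (3) holds with
$$A=\dot p-2\rho H\dot p-2\Pi_pq-2\langle q,y\rangle\nabla\rho,\qquad B=\dot y-2q/\rho.$$

It remains to check (4). The maps $\Pi$ and $\nabla\rho$ are bounded on $P$, so a gauge bounds $|H\dot p|$. Next, $du$ is the first block of $(dp+y\,d\rho)+\rho\,dy$. So the differential of $\Pi_u$ is the sum of a term linear in $dp$ and a term linear in $dy$, the latter of norm $\lesssim(\rho/\delta)|dy|$. By (2), there is a gauge $\omega$ with $|q|/\rho\lesssim\omega(\dot p)+\varepsilon_1\sigma$. For small $\varepsilon_1$ this gives (4). ∎

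## 5 Counting the changes of active manifold

### 5.1 Reduction to a tube

We prove Theorem 6 by induction on $k$, and now call its closed set $W_0$. Applying the induction hypothesis to data of complexity $D^C$ only changes the exponent, and there are at most $n$ steps. For $k=0$ the tube is the whole space, every function on $Z$ is constant, and no induction hypothesis is needed. We write $[s]_0^1=\min(\max(s,0),1)$.

First, it is enough to bound the variation of admissible functions that vanish on $\{\operatorname{dist}(\cdot,W_0)\le\lambda\}$, uniformly in $\lambda>0$. Indeed, $\chi_\lambda=[\operatorname{dist}(\cdot,W_0)/\lambda-1]_0^1$ is admissible uniformly in $\lambda$. Apply the bound to $b\chi_\lambda$ and let $\lambda\to0$ to get the estimate for $b$. Apply it to $\chi_\lambda$ to count components: $j$ distinct components of $U$ force a variation of at least $j-1$ for small $\lambda$.

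Second, we may assume that $W_0$ is the closure of a single sheet $Z$. To see this, split the $k$-dimensional cells of $W_0$ according to the largest Plücker coordinate of their tangent spaces, and decompose again. Then $W_0$ is the union of few closed sets $W_j$, each either the closure of a sheet or of dimension less than $k$. Put
$$\chi_j=\Big[2-\frac{\operatorname{dist}(\cdot,W_j)}{\operatorname{dist}(\cdot,W_0)}\Big]_0^1,\qquad b_j=b\,\big(\max_{i\le j}\chi_i-\max_{i<j}\chi_i\big),$$
with an empty maximum equal to $0$. Then $b=\sum b_j$, and each $b_j$ is $W_j$-admissible and vanishes within distance $\lambda$ of $W_j$. The induction hypothesis handles the lower-dimensional pieces.

So let $b$ be admissible for $\operatorname{cl}Z$ and vanish within distance $\lambda$ of it. Piecewise, $db=\langle g,dx\rangle$ for a controlled field $g$ with $|g|\lesssim1/\operatorname{dist}(\cdot,Z)$. No constant depends on $\eta$, so we may assume that $\eta T$ is below every small constant that occurs. We make three choices, in this order.

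**The scales.** Start with a configuration that has the constant $\lambda$ among its scales. In the polar system $x=u+ry$. By (2), there is a gauge $\omega'$ such that, over generic $p$,
$$|(b\circ x)'|\lesssim\sigma+\omega'(\dot p).\tag{18}$$
Refine so that (18) holds over $\mathcal R$, and apply Proposition 14. Denote the resulting objects by $\omega_*,S_*,\Psi_*,E_*$. No more scales will be added.

**The corrected systems.** For each scale $\rho$, apply Lemma 11 to the system of Proposition 15. This gives $\omega_\rho,S_\rho,\Psi_\rho,E_\rho$. The point $x=u+w$ is a linear function of $\xi=p+\rho y$. So by (2), after enlarging $\omega_\rho$, this system satisfies, over generic $p_\rho$,
$$|(b\circ x)'|\lesssim\sigma+\omega_\rho(\dot p_\rho)\qquad\text{where }|\ell_\rho|\le3.\tag{19}$$

**The monitored functions.** Fix a small constant $\kappa$, depending only on the constants of the polar system. A *threshold* is one of the few functions of $(u,r)$ given by
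$$\vartheta=\tfrac12(c_j+c_{j+1})\qquad\text{or}\qquad\vartheta=\sup\{v:S_*(u,r,v)\le j\kappa\},$$
where in the second case $j$ is an integer with $|j|\kappa\le\sup|S_*|+1$. Infinite values are allowed, and $S_\rho(p,\pm\infty)$ denotes the monotone limit.

For each scale put $\iota_\rho(u)=(u,e^4\rho(u))$. We monitor the following few bounded controlled functions on $Z$, setting them to $0$ where they are undefined.

1. The functions defining $\omega_\rho$.
2. The functions defining $\omega_*$, composed with $\iota_\rho$.
3. For each $i$, the graph functions of a cylindrical decomposition of $Z\times[e^4,e^5]$ adapted to the sign of $(u,h)\mapsto d\ell_\rho(V_i)(u,h\rho(u))$.
4. For each threshold $\vartheta$, the function $F_{\rho,\vartheta}=S_\rho(p_\rho\circ\iota_\rho,\ \vartheta\circ\iota_\rho)$.
5. The ratios $\min(\rho'/\rho,1)$ of pairs of scales.

Enlarge $W$ so that Lemma 12 applies to all of these. Also include in $W$ the lower-dimensional base cells in item 3 and the nongeneric sets of the corrected systems. Then $\omega_\rho(\zeta)\lesssim|\zeta|/\delta$. Decrease $\varepsilon$ so that, for every scale and every $p\in Z\setminus W$,
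$$\rho(p)\le200\,\varepsilon\delta(p)\quad\Longrightarrow\quad p\in P^\circ\text{ and }\omega_\rho\text{ is }\mu_0\text{-small at }p,\tag{20}$$
where $P^\circ$ belongs to the corrected system of $\rho$. The configuration is now final. We also monitor $\min(\rho/(100\varepsilon\delta),1)$, whose local Lipschitz constant is $\lesssim1/\delta$ by (11).

Along the curve, the functions in item 1 are evaluated at $p_\rho$, and all the others at $u$. Each becomes $W$-admissible when multiplied by $[2-\operatorname{dist}(x,Z)/(\varepsilon\delta(x))]_0^1$. By the induction hypothesis, each therefore has variation $\lesssim1$ over the time spent in $\mathcal T$.

Let $\gamma$ be one more small constant. A *phase* is a compact time interval spent in $\mathcal T$ on which every monitored function has variation at most $\gamma$. Every compact interval spent in $\mathcal T$ splits into few phases. During a phase, $u$ stays in one component of $Z\setminus W$, so the scales keep their order.

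### 5.2 Absence of loops

A *crossing* of a scale $\rho$ is a time interval on which $|\ell_\rho|$ stays in $[2,3]$ and passes from one end of this interval to the other. Counting crossings one scale after another would lose a factor at each scale and give an exponential bound. Instead we show that the curve cannot return to the same state.

**Proposition 16 (Few crossings).** *If $\gamma$ is small enough, every family of crossings with disjoint interiors inside a phase has few members.*

*Proof.* Label a point $x$ of the tube by the list of integers $\lfloor S_\rho(p_\rho,f(x))/\gamma\rfloor$, one for each scale, with a special symbol where the value is undefined. The labels are constant on the cells of a decomposition adapted to few controlled sets. Hence only few labels occur.

It suffices to show that two of the crossings cannot start at times $t_1<t_2$ with the same label. Suppose that they do. In what follows, implied constants do not depend on $\gamma$.

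*Step 1: the largest scale reached.* Let $\rho$ be the largest scale for which $\ell_\rho\ge-3$ at some time in $[t_1,t_2]$, and put $\ell=\ell_\rho$. Then $\ell\le3$ at $t_1$ and at $t_2$. By maximality of $\rho$, for $t\in[t_1,t_2]$,
$$(u(t),r')\in\mathcal R\qquad\text{whenever }e^4\rho(u(t))\le r'\le r(t).\tag{21}$$
At some time $\rho(u)\le e^3r\le2e^3\varepsilon\delta(u)$. The last monitored function then keeps $\rho(u)\le50\varepsilon\delta(u)$ throughout the phase. So (20) applies at $p_\rho(t)$ for all $t\in[t_1,t_2]$.

We claim that $\ell$ changes by at least $1/2$ on some subinterval where $-4\le\ell\le3$. This is clear if $\ell\le-4$ at some time. Otherwise, consider the crossing that starts at $t_1$, of a scale $\rho'\le\rho$. During it $\ell\le\ell_{\rho'}\le3$, so $\ell_{\rho'}-\ell=\log(\rho/\rho')$ lies in $[0,7]$. By item 5 this difference varies by at most $1/2$, and the claim follows.

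By (17), on this subinterval the corrected system of $\rho$ satisfies
$$\int\sigma\ge1/100.\tag{22}$$

*Step 2: an excursion passes a threshold downwards.* An *excursion* is a component $(t_-,t_+)$ of $\{t\in[t_1,t_2]:\ell>4\}$ on which $\ell$ exceeds $5$ somewhere. There are finitely many. At both ends of an excursion $(u,r)=\iota_\rho(u)$. We claim that some threshold $\vartheta$ satisfies
$$f\ge\vartheta(u,r)\text{ at }t_-,\qquad f\le\vartheta(u,r)\text{ at }t_+.\tag{23}$$

By (21), Proposition 14 applies on the excursion. If the index drops, its assertion (i) gives (23). Suppose that the index is constantly $i$, and write $p=(u,r)$.

By item 3, there is a set $L\subset[4,5]$ of measure at least $1/2$ such that, for $l\in L$, the sign of $d\ell(V_i)$ at $(u(t),e^l\rho(u(t)))$ does not depend on $t$. Let $L_+$ be the part of $L$ where this sign is positive, and let $L_-$ be the rest. We have $|\ell'-d\ell(V_i)|\le2|\dot p-V_i|/r$. Integrate $\mathbf 1_{L_-}(\ell)\,\ell'$ over an ascent from $4$ to $5$, and $-\mathbf 1_{L_+}(\ell)\,\ell'$ over a descent. This gives
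$$\int_{t_-}^{t_+}\frac{|\dot p-V_i|}r\ge\frac{|L_-|+|L_+|}2\ge\frac14.$$

By item 2, the term in $\beta$ in (13) is at most $2\gamma$. Hence $E_*(t_-)-E_*(t_+)\gtrsim1$. Now apply Lemma 11(i) and (ii) along the path $\iota_\rho(u(t))$. This path lies in $\mathcal R$ by (21), and the integral of $\omega_*$ along it is $\lesssim\gamma$ by item 2. We obtain $S_*(t_-)-S_*(t_+)\gtrsim1$, with a constant that depends only on the polar system.

This is the estimate that fixes $\kappa$: we choose $\kappa$ so that the difference is at least $2\kappa$. Then $S_*(t_+)\le j\kappa<S_*(t_-)$ for some $j$, and the corresponding threshold satisfies (23).

*Step 3: the contradiction.* By (23) and the monotonicity of $S_\rho$,
$$S_\rho(t_+)-S_\rho(t_-)\le F_{\rho,\vartheta}(u(t_+))-F_{\rho,\vartheta}(u(t_-)).$$
The excursions are disjoint. So items 1 and 4, together with Lemma 11(i) and (ii), give
$$\sum_{\text{excursions}}\big(E_\rho(t_+)-E_\rho(t_-)\big)\lesssim\gamma.$$
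Outside the excursions $\ell\le5$, so (5) applies to the corrected system. The subinterval in (22) lies outside the excursions. Summing (5) over the complementary intervals, we find
$$\tfrac1{100}-\big(E_\rho(t_1)-E_\rho(t_2)\big)\lesssim\gamma+\eta T.$$
Since the two labels are equal, Lemma 11(ii) also gives $|E_\rho(t_1)-E_\rho(t_2)|\lesssim\gamma$. For small $\gamma$ these estimates are incompatible. ∎

*End of the proof of Theorem 6.* We first bound the variation of $b$ on a phase. Split the phase as follows. If $|\ell_\rho|\le2$ for some scale, continue until $|\ell_\rho|=3$ for that scale. Otherwise, continue until $|\ell_\rho|=2$ for some scale. Each completed interval of the first kind contains a crossing. By Proposition 16 there are few intervals in all.

On an interval of the first kind, (20) applies. Then (5) and (19) bound the variation of $b$ by $\lesssim1$.

On an interval of the second kind, recall that $\lambda$ is a scale. Either $r<\lambda$ throughout, and then $b=0$, or $r>\lambda$ and $(u,r)\in\mathcal R$ throughout. In the latter case, Proposition 14 and (18) give the same bound.

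Thus $b$ has variation $\lesssim1$ on every phase, hence on every compact interval spent in $\mathcal T$. By exhaustion, the same holds on each component of $\{t:x(t)\in\mathcal T\}$. This finishes the case $k=0$.

For $k\ge1$, put $\theta=\min(\operatorname{dist}(\cdot,Z)/(\varepsilon\delta),1)$ and $\chi=[2-4\theta]_0^1$. The functions $\theta$, $\chi$ and $(1-\chi)b$ are $W$-admissible, so their variations are $\lesssim1$. The induction hypothesis also says that $\{t:x(t)\notin W\}$ has few components. Consequently only few components of $\{t:x(t)\in\mathcal T\}$ contain a time with $\theta<1/2$. The function $\chi b$ vanishes outside these components, and it has variation $\lesssim1$ on each of them. Since $b$ vanishes near $W$ and equals $\chi b+(1-\chi)b$ elsewhere, the induction is complete. ∎

### 5.3 Consequences

In the corollaries, $C(n)$ may be larger than in Theorem 5.

**Corollary 17 (Active sets and multiplicities).** *Along any subgradient curve, the active set in Example 1 and the multiplicity in Example 2 change at most $(2md)^{C(n)}$ times. On a curve defined on $[0,\infty)$ they are eventually constant.*

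*Proof.* Apply Theorem 5(i) to each member of the corresponding partition. ∎

No independence of active gradients, transversality or strict complementarity is needed here.

**Corollary 18 (Bézout bound and total curvature).** *Let $f$ and $h$ be polynomials on $\mathbb R^n$ of degree at most $d$, where $d\ge2$. A nonconstant trajectory of $-\nabla f$ either lies in $\{h=0\}$ or meets it at most $d^{C(n)}$ times. Its total curvature is at most $\pi d^{C(n)}$.*

*Proof.* The function $h\circ x$ is analytic, so its zeros are isolated unless it vanishes identically. Theorem 5(i) counts them. By the spherical Crofton formula, the total curvature is $\pi$ times the average, over unit vectors $e$, of the number of zeros of $\langle e,\nabla f(x(t))\rangle$. For almost every $e$ this function is not identically zero, and the first assertion applies. ∎

**Remark 19 (The metric matters).** The Euclidean metric cannot be replaced by an arbitrary polynomial Riemannian metric. On $\mathbb R^3$ take $f=-x_3$ and the metric
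$$dx_3^2+(dx_1+ax_2\,dx_3)^2+(dx_2-ax_1\,dx_3)^2.$$
Off the axis, the descent curves are helices that make $|a|/2\pi$ turns per unit time, although the degrees do not depend on $a$. Non-oscillation at a limit point holds for all analytic metrics [NO26a]. A bound independent of the coefficients therefore expresses an additional rigidity of the Euclidean case.

**Remark 20 (Scope).** Theorem 5 bounds the number of changes of manifold, not the time of the last one. At a degenerate limit, the last manifold need not contain the limit point: consider $\max(x,0)+x^2$ with a negative starting point. We have not determined the best exponent, which is at least $n-1$ for assertion (i) by Example 3. Nor does the proof give a corresponding bound for discrete proximal sequences.

## References

[BDLS07] J. Bolte, A. Daniilidis, A. S. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 18:556–572, 2007.

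[BNZ22] G. Binyamini, D. Novikov, and B. Zak. Sharply o-minimal structures and sharp cellular decomposition. arXiv:2209.10972, 2022.

[BPR06] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[Bré73] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[DHM06] A. Daniilidis, W. Hare, and J. Malick. Geometrical interpretation of the predictor-corrector type algorithms in structured optimization problems. *Optimization*, 55:481–503, 2006.

[DJK26] T. Do, A. Jentzen, and B. Kuckuck. On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211, 2026.

[DK06] D. D'Acunto and K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bull. London Math. Soc.*, 38:951–965, 2006.

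[Eps84] C. L. Epstein. Envelopes of horospheres and Weingarten surfaces in hyperbolic 3-space. Preprint, 1984.

[FS01] P. Fortuny and F. Sanz. Gradient vector fields do not generate twister dynamics. *J. Differential Equations*, 174:91–100, 2001.

[GS13] V. Grandjean and F. Sanz. On restricted analytic gradients on analytic isolated surface singularities. *J. Differential Equations*, 255, 2013. arXiv:1105.3888.

[Kho91] A. G. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.

[KMP00] K. Kurdyka, T. Mostowski, and A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.*, 152:763–792, 2000.

[Kur98] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 48:769–783, 1998.

[Lew03] A. S. Lewis. Active sets, nonsmoothness and sensitivity. *SIAM J. Optim.*, 13:702–725, 2003.

[LT22] A. S. Lewis and T. Tian. Identifiability, the KL property in metric spaces, and subgradient curves. arXiv:2205.02868, 2022.

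[NO26a] Non-oscillation of real analytic gradient trajectories. Preprint, arXiv:2612.21513, 2026.

[NO26b] Non-oscillation of gradient trajectories for definable potentials. Preprint, arXiv:2612.33902, 2026.

[NY99] D. Novikov and S. Yakovenko. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. *Ann. Inst. Fourier*, 49:563–609, 1999.

[Par94] A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.*, 27:661–696, 1994.

[San98] F. Sanz. Non oscillating solutions of analytic gradient vector fields. *Ann. Inst. Fourier*, 48:1045–1067, 1998.
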